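\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\sca}[2]{\langle#1,#2\rangle}
\newcommand{\reach}[1]{\mathtt{Reach}(#1)}
\newcommand{\probm}{\mathcal P}
\newcommand{\val}{\mathtt{val}}
\newcommand{\mdp}{\mathcal M}
\newcommand{\game}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\leaf}{\bullet}
\newcommand{\app}{{}^\frown}

\begin{document}
\title{Infinite Memory for Reachability in \\ Countable Finitely Additive MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Infinite Memory in Countable Finitely Additive MDPs}
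\institute{}
\maketitle

\begin{abstract}
We consider reachability in Markov decision processes (MDPs) with countably many
states whose transition probabilities need only be finitely additive, as in the
gambling theory of Dubins and Savage. For countably additive transitions, Ornstein
proved that $\eps$-optimal strategies, and optimal ones if they exist, can be chosen
memoryless. We show that both statements fail without countable additivity.
Using the axiom of choice, we construct an MDP with finite action sets in which one
strategy reaches the target with probability~$1$ from every state. Yet from a certain
state, every randomized strategy with a step counter and finite memory reaches the
target with probability~$0$.

This gives a negative answer to the stationarity question of Dubins and Savage for
countable state spaces. It also strengthens the infinite-memory lower bound for
countable reachability games with infinite action sets for Min: a single memoryless
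Min strategy with finitely additive mixed actions defeats all such Max strategies.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A player, Max, wants to steer a random process into a target state.
His prospects depend only on the current state. Does he ever need to remember how
he got there?

Dubins and Savage raised this question in 1965~\cite[Section~3.9]{DS65}.
In their model the transition probabilities are \emph{finitely additive} measures,
defined on all sets of states. They showed that memoryless (stationary) strategies are
$\eps$-optimal if the state space is finite, and asked about the general case.
Ornstein~\cite{Ornstein69} gave a positive answer under two assumptions:
the state space is countable, and the transition probabilities are countably additive.
Then one memoryless deterministic strategy is $\eps$-optimal from all states, and
optimal strategies, if they exist, can be chosen memoryless as well.

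Ornstein also showed that on an uncountable state space there need not be a memoryless
strategy that is $\eps$-optimal from all states at once. Blackwell and
Ramakrishnan~\cite{BR88} found a Borel example of this kind.
Dubins and Sudderth~\cite{DS75} gave a finitely additive example with a state of
value~$1$ from which every memoryless strategy reaches the target with probability~$0$.
To our knowledge, all previous counterexamples have uncountably many states, and it has
remained open whether Ornstein's second assumption is needed.

The same question has been studied for games, where Max faces an opponent, Min.
In finite concurrent games, one memoryless strategy is optimal from all states that
have an optimal strategy~\cite{BBL22}. Kiefer, Mayr, Shirmohammadi and
Totzke~\cite{KMST24} extended this to countable action sets for Max, by means of
``leaky'' games. If instead the state space and Min's action sets are countably infinite,
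then even a step counter plus finite memory can be useless~\cite{KMST22}.
In that lower bound, Min chooses her strategy in response to that of Max.
Countable finitely additive MDPs sit between this negative result and Ornstein's
positive one. They arise when Min commits in advance to a memoryless strategy whose
mixed actions are finitely additive, such as ``pick a natural number uniformly at random''.

\paragraph{Our contribution.}
We settle the countable case of the question of Dubins and Savage.
We construct a countable finitely additive MDP with finite action sets in which Max wins
almost surely from every state. From its initial state, however, every randomized strategy
with a step counter and finite memory wins with probability~$0$ (\cref{thm:main}).
Two actions per state are enough (\cref{rem:two}), and all randomness in the transitions
can come from one suitably chosen translation-invariant finitely additive probability
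on~$\N$ (\cref{cor:uniform}).
For games, we obtain one memoryless finitely additive Min strategy that defeats all these
Max strategies, and the lower bound of~\cite{KMST22} follows (\cref{cor:game}).

The idea is as follows. Max walks down a finite tree and wins when he arrives at a leaf.
Now and then, some of the subtrees in front of him are replaced by fresh random ones.
He is sure to make progress as long as he enters old subtrees only.
We choose the law of the trees so that the current state does not reveal which subtrees
are fresh. So Max has to remember this.
Such a law must describe a tree that is always finite, although none of its nodes at any
given depth is a leaf. No countably additive law does that. We construct a finitely
additive one with Zorn's lemma (\cref{prop:ultra}).

\section{Preliminaries}

A \emph{charge} on a countable set~$S$ is a finitely additive probability measure defined
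on all subsets of~$S$. A \emph{distribution} is a countably additive charge.
The integral of a bounded function $v:S\to\mathbb R$ with respect to a charge~$\alpha$ is
denoted by $\sca{\alpha}{v}$.
We identify ultrafilters with $\{0,1\}$-valued charges. The integral with respect to an
ultrafilter~$\U$ is the limit $\lim_{s\to\U}v(s)$.
Such limits commute with sums, products and maxima of finitely many bounded functions.

\subsection*{Chains and Reachability}

A \emph{chain} consists of a countable set~$Q$, a charge $p(q)$ on~$Q$ for each $q\in Q$,
and a target set $T\subseteq Q$.
We define the probability of reaching~$T$ as in~\cite{DS65}, through stop rules.
A \emph{stop rule} is a prefix-closed set $R\subseteq Q^*$ without an infinite branch; it
lists the sequences of observed states after which the process continues.
Let $R/q\eqdef\{h\mid qh\in R\}$. By well-founded recursion on~$R$, put
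\[
P(q,R)\ \eqdef\
\begin{cases}
1 & \text{if } q\in T,\\
0 & \text{if } q\notin T \text{ and } R=\emptyset,\\
\sca{p(q)}{\,q'\mapsto P(q',R/q')} & \text{otherwise.}
\end{cases}
\]
The probability of reaching~$T$ from~$q$ is $u(q)\eqdef\sup_R P(q,R)$.
This is also the probability that the standard extension of the theory to Borel sets of
plays assigns to this event~\cite{PS76}.
We use the definition only through the following well-known lemma. It shows in particular
that $u$ is the usual reachability probability if all $p(q)$ are distributions.

\begin{lemma}\label{lem:least}
We have $u(q)=\sca{p(q)}{u}$ for all $q\notin T$.
Moreover, $u\le w$ for every bounded function $w\ge 0$ that satisfies $w\ge1$ on~$T$ and
$w(q)\ge\sca{p(q)}{w}$ for all $q\notin T$.
\end{lemma}
\begin{proof}
Let $q\notin T$. Every stop rule has $P(q,R)\le\sca{p(q)}{u}$.
Conversely, given $\eps>0$, choose for each~$q'$ a stop rule $R_{q'}$ with
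$P(q',R_{q'})\ge u(q')-\eps$.
The empty sequence together with all $q'h$, where $h\in R_{q'}$, forms a stop rule~$R$, and
$P(q,R)\ge\sca{p(q)}{u}-\eps$.
For the second claim, $P(\cdot,R)\le w$ follows by induction on~$R$.
\qed
\end{proof}

\subsection*{MDPs and Strategies}

A \emph{(finitely additive) MDP} has a countable set~$S$ of states, a finite nonempty set
$A(s)$ of actions for each state~$s$, and a charge $p(s,a)$ on~$S$ for each $a\in A(s)$.
The target is a sink state~$\top$.

A \emph{strategy}~$\sigma$ has a countable set of memory modes, one of which is initial.
In state~$s$ and mode~$m$ it draws an action~$a$ from a distribution $\sigma(s,m)$.
Then the next state~$s'$ is drawn from $p(s,a)$. Finally, the next mode is drawn from a
distribution that may depend on $s,m,a$ and~$s'$.
Taking histories as modes gives all history-dependent strategies.
A strategy is \emph{memoryless} if it has one mode, and \emph{deterministic} if all its
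distributions are Dirac.
It uses \emph{a step counter and finite memory} if its set of modes is $\N\times M$ for a
finite set~$M$, where the first component starts at~$0$ and is incremented in every step.

A strategy induces a chain on pairs of a state and a mode.
We write $\probm_{s,\sigma}(\reach{\top})$ for the probability that this chain, started
in~$s$ and the initial mode, reaches a pair with state~$\top$.
The \emph{value} of~$s$ is the supremum of this probability over all strategies.
A strategy is \emph{$\eps$-optimal} from~$s$ if it comes within~$\eps$ of the value, and
\emph{optimal} if it attains the value.

\section{Ultrafilters on Trees}\label{sec:ultra}

In this section we construct the laws of our random trees.
Fix integers $N_0,N_1,\ldots\ge2$; they are specified in \cref{sec:mdp}.

The sets $\T_j$ of \emph{trees of level~$j$}, for $j\in\N$, are the least sets such that
$\T_j$ contains the \emph{leaf}~$\leaf$ and all tuples $(t_1,\dots,t_{N_j})$ of trees
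from~$\T_{j+1}$. Thus every tree has finite height, and each $\T_j$ is countable.

A \emph{row} of level~$j$ is a sequence $r=(r_1,\dots,r_k)$ of trees from~$\T_{j+1}$, where
$0\le k\le N_j$. It is \emph{full} if $k=N_j$. So the full rows are the trees of level~$j$
other than the leaf.
We write $|r|$ for the length of~$r$, $()$ for the empty row, $r_{\le i}$ and $r_{<i}$ for
the prefixes of length $i$ and $i-1$, and $r\app t$ for $r$ with the tree~$t$ appended.
A \emph{completion} of~$r$ is a full row with prefix~$r$.

A \emph{context} of level~$j$ is a sequence of $j$ non-full rows, of levels $0,\dots,j-1$ in
this order. It records the left siblings of the nodes on a path from the root.
If $x$ is a context and $r$ a non-full row, both of level~$j$, then $x\cdot r$ denotes the
context of level $j+1$ obtained by appending~$r$.
So if a tree~$t$ has context~$x$, then its child~$t_i$ has context $x\cdot t_{<i}$.

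Suppose that for every context~$x$, of level~$j$ say, we have an ultrafilter $\U_x$
on~$\T_j$. Then a row can be completed at random from left to right, each new child being
drawn from the ultrafilter of its context.
Formally, for $x$ and $r$ of level~$j$ and a bounded function~$f$ on the full rows of
level~$j$, define
\begin{equation}\label{eq:L}
L_{x,r}f\ \eqdef\
\begin{cases}
f(r) & \text{if $r$ is full,}\\
\lim_{t\to\U_{x\cdot r}}L_{x,\,r\app t}\,f & \text{otherwise.}
\end{cases}
\end{equation}
This is an iterated sum of ultrafilters in the sense of Frol\'{\i}k~\cite{Frolik67}.
In particular, $L_{x,r}$ is the limit along an ultrafilter $\V_{x,r}$ on the completions
of~$r$.
We want drawing a whole tree to be the same as drawing its children one by one.

\begin{proposition}\label{prop:ultra}
The ultrafilters $\U_x$ can be chosen so that, for every level~$j$, every context~$x$ of
level~$j$ and every bounded $f:\T_j\to\mathbb R$,
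\begin{equation}\label{eq:fix}
\lim_{t\to\U_x}f(t)\ =\ L_{x,()}f\,.
\end{equation}
\end{proposition}

Equation~\eqref{eq:fix} expresses level~$j$ in terms of level $j+1$, so it is a recursion
without a base case. We solve it by a maximality argument, in the spirit of the
construction of idempotent ultrafilters~\cite{HS12}.

\begin{proof}
A \emph{system} is a family $\F=(\F_x)_x$ of proper filters, with $\F_x$ a filter on~$\T_j$
if $x$ has level~$j$. We order systems by componentwise inclusion.
Let $x$ have level~$j$ and let $A\subseteq\T_j$. We say that a row~$r$ of level~$j$
\emph{secures}~$A$ (at~$x$, in~$\F$) if
\begin{itemize}
\item $r$ is full and $r\in A$, or
\item $r$ is not full and $\{t\in\T_{j+1}\mid r\app t \text{ secures } A\}\in\F_{x\cdot r}$.
\end{itemize}
By downward induction on~$|r|$, the sets secured by~$r$ form a proper filter, and this
filter is monotone in~$\F$.
Let $\F'_x$ be the filter of sets secured at~$x$ by the empty row. Then $\F\mapsto\F'$ is a
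monotone map on systems.

Call a system \emph{supported} if $\F\subseteq\F'$. The system of trivial filters is
supported. By monotonicity, so is the union of a nonempty linearly ordered family of
supported systems. By Zorn's lemma there is a maximal supported system~$\F$.
Monotonicity gives $\F'\subseteq\F''$, so $\F'$ is supported too. Hence $\F=\F'$.

We show that every $\F_x$ is an ultrafilter. Call a set \emph{positive at~$x$} if its
complement is not in~$\F_x$. Let $A$ be positive at some context~$x_0$. We have to show that
$A\in\F_{x_0}$.

We assign to every context~$x$ a set $A_x$ that is positive at~$x$. If $x_0$ is not a prefix
of~$x$, let $A_x$ consist of all trees of the level of~$x$. Let $A_{x_0}\eqdef A$.
Now suppose that $x_0$ is a prefix of~$x$, that $x$ has level~$j$, and that $A_x$ is defined.
Call a row of level~$j$ \emph{viable} if it does not secure $\T_j\setminus A_x$ at~$x$ in~$\F$.
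The empty row is viable, because $A_x$ is positive and $\F_x=\F'_x$.
A full row is viable if and only if it lies in~$A_x$.
For every non-full row~$r$ put
\[
A_{x\cdot r}\ \eqdef\
\begin{cases}
\{t\in\T_{j+1}\mid r\app t\text{ is viable}\} & \text{if $r$ is viable,}\\
\T_{j+1} & \text{otherwise.}
\end{cases}
\]
This set is positive at $x\cdot r$, since otherwise a viable~$r$ would secure
$\T_j\setminus A_x$.
A context $x\cdot r$ determines both $x$ and~$r$, so every context receives exactly one set.

Let $\HH_x$ be the filter generated by $\F_x$ and~$A_x$. It is proper, as $A_x$ is positive.
We claim that the system~$\HH$ is supported.
First, $\F_x=\F'_x\subseteq\HH'_x$ for all~$x$.
Second, $A_x\in\HH'_x$. This is trivial if $x_0$ is not a prefix of~$x$. Otherwise,
downward induction on~$|r|$, using $A_{x\cdot r}\in\HH_{x\cdot r}$, shows that every viable
row~$r$ secures~$A_x$ at~$x$ in~$\HH$. In particular the empty row does.
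So $\HH$ is supported. By maximality $\HH=\F$, and thus $A\in\F_{x_0}$.

Take $\U_x\eqdef\F_x$. A row~$r$ secures a set~$A$ at~$x$ if and only if
$L_{x,r}\mathbf 1_A=1$. So $\F=\F'$ is equation~\eqref{eq:fix} for indicator functions.
The general case follows by linearity and uniform approximation.
\qed
\end{proof}

We fix such ultrafilters from now on. By~\eqref{eq:fix}, each $\U_x$ gives the leaf
measure~$0$, so we can ignore the leaf in limits along~$\U_x$.
The first part of the next lemma says that resampling the children to the right of
position~$k$ leaves the law of a tree unchanged.

\begin{lemma}\label{lem:resample}
Let $x$ be a context of level~$j$.
\begin{enumerate}
\item For every bounded function $f$ on the full rows of level~$j$ and all $0\le k\le N_j$,
\[
\lim_{t\to\U_x}L_{x,\,t_{\le k}}f\ =\ \lim_{t\to\U_x}f(t)\,.
\]
\item Let $g(y,t')$ be a bounded function of a context~$y$ and a tree~$t'$ of level $j+1$,
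and suppose that $\lim_{t'\to\U_y}g(y,t')\le c$ for all~$y$.
Then for every row~$r$ of level~$j$ and all $|r|<i\le N_j$,
\[
L_{x,r}\big(t\mapsto g(x\cdot t_{<i},\,t_i)\big)\ \le\ c\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, let $h(t)\eqdef L_{x,t_{\le k}}f$. If $|r|=k$, then $h$ has the constant value
$L_{x,r}f$ on the completions of~$r$, so $L_{x,r}h=L_{x,r}f$.
By~\eqref{eq:L} this equality carries over to all shorter rows. For the empty row it is the
claim, by~\eqref{eq:fix}.

For item~2, if $|r|=i-1$ then the left-hand side equals
$\lim_{t'\to\U_{x\cdot r}}g(x\cdot r,t')$, which is at most~$c$.
By~\eqref{eq:L} the bound carries over to all shorter rows.
\qed
\end{proof}

\section{The Resampling MDP}\label{sec:mdp}

The following theorem is our main result. We define the MDP in this section, and prove the
two items in \cref{sec:win,sec:lose}.

\begin{theorem}\label{thm:main}
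There is a finitely additive MDP~$\mdp$ with countably many states, finite action sets and
a state~$s_0$, such that the following hold.
\begin{enumerate}
\item Some deterministic strategy $\sigma^*$ satisfies $\probm_{s,\sigma^*}(\reach{\top})=1$
for all states~$s$.
\item Every strategy~$\sigma$ that uses a step counter and finite memory satisfies
$\probm_{s_0,\sigma}(\reach{\top})=0$.
\end{enumerate}
\end{theorem}

Let $N_0\le N_1\le\cdots$ be the sequence that lists each integer $N\ge5$ exactly
$2^{N(N-1)}$ times, and let $\eta_j\eqdef2^{-N_j}$.
Define a distribution $\kappa_j$ on $\{1,\dots,N_j\}$ by $\kappa_j(k)\eqdef\eta_j^{N_j-k}$
for $k<N_j$, with the remaining mass on $k=N_j$. Since $\eta_j\le\frac1{32}$, we have
\begin{equation}\label{eq:kappa}
\tfrac12\,\eta_j^{N_j-k}\ \le\ \kappa_j(k)\ \le\ \eta_j^{N_j-k}
\qquad\text{for all }1\le k\le N_j\,.
\end{equation}

Apart from~$\top$, the MDP~$\mdp$ has two kinds of states on each level~$j$.
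Below, $x$ is a context of level~$j$.
\begin{itemize}
\item A \emph{growth state} $[x,r]$, where $r$ is a row of level~$j$, has a single action.
It draws a completion~$t$ of~$r$ from $\V_{x,r}$ and leads to the choice state $(x,t)$.
\item A \emph{choice state} $(x,t)$, where $t$ is a full row of level~$j$, has the actions
$1,\dots,N_j$. Action~$i$ enters the child~$t_i$, which has context $y\eqdef x\cdot t_{<i}$.
 \begin{itemize}
 \item With probability $\eta_j^{\,i}$ there is a \emph{reset}: the next state is $[y,()]$.
 \item Otherwise, if $t_i=\leaf$, the next state is~$\top$.
 \item Otherwise, a number~$k$ is drawn from $\kappa_{j+1}$, and the next state is
 $[y,(t_i)_{\le k}]$.
 \end{itemize}
\end{itemize}
The state $s_0$ is the growth state with the empty context and the empty row.
Note that only growth states have transitions that are not finitely supported.

After a growth state $[x,r]$ with $|r|=k\ge1$, the children $1,\dots,k$ are old and the
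others are fresh. Entering a fresh child forfeits the progress made so far. Among the old
children, the $k$th has the smallest risk of a reset. So Max wants to play~$k$, but the
choice state does not record this number.

If Max knows~$k$, then his expected risk on level~$j$ is
$\ell_j\eqdef\sum_{k}\kappa_j(k)\,\eta_j^{\,k}$. By~\eqref{eq:kappa} we have
$\ell_j\le N_j\eta_j^{N_j}$.
If he has too few modes to store~$k$, then we will see that he loses at least
$\delta_j\eqdef\frac12\eta_j^{N_j-1}$.
The levels with $N_j=N$ contribute at most $N2^{-N}$ to $\sum_j\ell_j$, and exactly
$\frac12$ to $\sum_j\delta_j$. Hence
\begin{equation}\label{eq:sums}
\sum_{j\in\N}\ell_j\ \le\ \sum_{N\ge5}N2^{-N}\ =\ \tfrac38
\qquad\text{and}\qquad
\sum_{j\in\N}\delta_j\ =\ \infty\,.
\end{equation}

\section{Winning with Infinite Memory}\label{sec:win}

Let $\sigma^*$ be the strategy that, on leaving a growth state $[x,r]$, stores the number
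$\max\{|r|,1\}$, and plays this number in the following choice state.
If it starts in a choice state, its first action is~$1$.

\begin{proof}[of \cref{thm:main}, item~1]
For a growth state, let $f[x,r]$ be one minus the probability that $\sigma^*$ reaches~$\top$
from $[x,r]$. This does not depend on the current mode.
Let $\varphi$ be the supremum of~$f$ over all growth states.
Every choice state leads to~$\top$ or to a growth state, so it suffices to show that
$\varphi=0$.

For a context~$x$ and a tree~$t$ of level~$j$, put
\[
F(x,\leaf)\eqdef0\qquad\text{and}\qquad
F(x,t)\eqdef\sum_{k=1}^{N_j}\kappa_j(k)\,f[x,t_{\le k}]\quad\text{if }t\ne\leaf\,.
\]
Let $[x,r]$ have level~$j$, and let $i=\max\{|r|,1\}$. Applying the equation in
\cref{lem:least} twice gives
\begin{equation}\label{eq:step}
f[x,r]\ \le\ \eta_j^{\,i}\,\varphi\ +\ \sup_{t}F(x\cdot t_{<i},\,t_i)\,,
\end{equation}
where $t$ ranges over the completions of~$r$. If $r$ is nonempty, then $t_{<i}$ and $t_i$
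are part of~$r$, so the term under the supremum does not depend on~$t$.

We claim that $F(x,t)\le\varphi\sum_{n\ge j}\ell_n$ for all $x$ and~$t$ of level~$j$.
We use induction on the height of~$t$, for all levels at once. The claim is clear for the
leaf. For $t\ne\leaf$, inequality~\eqref{eq:step} and the induction hypothesis give
\[
F(x,t)\ \le\ \sum_{k=1}^{N_j}\kappa_j(k)\Big(\eta_j^{\,k}\varphi+F(x\cdot t_{<k},t_k)\Big)
\ \le\ \varphi\,\ell_j+\varphi\sum_{n>j}\ell_n\,.
\]
So $F\le\frac38\varphi$ by~\eqref{eq:sums}. Now~\eqref{eq:step} yields
$\varphi\le\frac1{32}\varphi+\frac38\varphi$, and hence $\varphi=0$.
\qed
\end{proof}

\section{Losing with Finite Memory}\label{sec:lose}

We begin with the loss on a single level. In the following lemma, $\beta_m$ stands for the
mixed action played in mode~$m$, and Max may choose the best mode for each~$k$.

\begin{lemma}\label{lem:round}
Let $M$ be a finite nonempty set with $|M|<N_j$, and let $\beta_m$, for $m\in M$, be
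distributions on $\{1,\dots,N_j\}$. Then
\[
\sum_{k=1}^{N_j}\kappa_j(k)\ \max_{m\in M}\ \sum_{i=1}^{k}\beta_m(i)\,(1-\eta_j^{\,i})
\ \le\ 1-\delta_j\,.
\]
\end{lemma}
\begin{proof}
The left-hand side is convex in each~$\beta_m$. So we can assume that each $\beta_m$ is
concentrated on one action~$i_m$. Since $|M|<N_j$, some $k$ differs from all~$i_m$.
For this~$k$, the inner sum is~$0$ if $i_m>k$, and it is $1-\eta_j^{i_m}$ if $i_m<k$.
In both cases it is at most $1-\eta_j^{k-1}$.
For every other~$k$ the inner sums are at most~$1$.
So the left-hand side is at most $1-\kappa_j(k)\eta_j^{k-1}$, which is at most $1-\delta_j$
by~\eqref{eq:kappa}.
\qed
\end{proof}

For the rest of the section, fix a strategy~$\sigma$ that uses a step counter and a finite
set~$M$ of further modes.
In a play from~$s_0$, growth states of level~$j$ occur only at step~$2j$, and choice states
of level~$j$ only at step $2j+1$.
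Let $\alpha_m(x,t)$ be the mixed action of~$\sigma$ in the choice state $(x,t)$ of level~$j$
and the mode $(2j+1,m)$. Its average over the completions of a row~$r$ is the distribution
given by
\[
\bar\alpha_m(x,r)(i)\ \eqdef\ L_{x,r}\big(t\mapsto\alpha_m(x,t)(i)\big)\,.
\]

We now define a function to which we will apply \cref{lem:least}.
For $x$, $r$ and $t$ of level~$j$, let
\begin{align}
w[x,r]\ &\eqdef\ \max_{m\in M}\ \sum_{i=1}^{|r|}\bar\alpha_m(x,r)(i)\,(1-\eta_j^{\,i})\,
   W(x\cdot r_{<i},\,r_i)\,,\label{eq:w}\\
W(x,t)\ &\eqdef\
\begin{cases}
1&\text{if }t=\leaf,\\
\sum_{k=1}^{N_j}\kappa_j(k)\,w[x,t_{\le k}]&\text{otherwise.}
\end{cases}\label{eq:W}
\end{align}
Together these equations define $W(x,t)$ in terms of the values of~$W$ at the children
of~$t$. So this is a recursion on the height, and all values lie in $[0,1]$.
Note that $w[x,()]=0$.

Informally, $w$ and $W$ credit Max only for plays that arrive at a leaf with no reset and
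without entering a fresh child. The next lemma shows that a fresh tree earns no such credit.

\begin{lemma}\label{lem:zero}
For every context~$x$ we have $\lim_{t\to\U_x}W(x,t)=0$.
\end{lemma}
\begin{proof}
Let $e_j\in[0,1]$ be the supremum of these limits over all contexts of level~$j$.
Fix a context~$x$ of level~$j$, and define distributions $\beta_m$ by
$\beta_m(i)\eqdef\lim_{t\to\U_x}\alpha_m(x,t)(i)$.
By \cref{lem:resample}(1),
\[
\lim_{t\to\U_x}\bar\alpha_m(x,t_{\le k})(i)\ =\ \beta_m(i)\qquad\text{for every }k\,.
\]
The point is that the right-hand side does not depend on~$k$.
By~\eqref{eq:fix} and \cref{lem:resample}(2) for the empty row,
\[
\lim_{t\to\U_x}W(x\cdot t_{<i},\,t_i)\ \le\ e_{j+1}\qquad\text{for every }i\,.
\]
Substitute \eqref{eq:w} into \eqref{eq:W} and take the limit along~$\U_x$. The limit
commutes with the finite sums, products and maxima, so
\[
\lim_{t\to\U_x}W(x,t)\ \le\ e_{j+1}\sum_{k=1}^{N_j}\kappa_j(k)\ \max_{m\in M}\
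\sum_{i=1}^{k}\beta_m(i)\,(1-\eta_j^{\,i})\,.
\]
Hence $e_j\le e_{j+1}$ for all~$j$.
Choose $J$ with $N_J>|M|$. By \cref{lem:round} we have $e_j\le(1-\delta_j)\,e_{j+1}$ for all
$j\ge J$. For these~$j$ it follows that $e_j\le\prod_{n\ge j}(1-\delta_n)$, and this product
is~$0$ by~\eqref{eq:sums}. Since $(e_j)_j$ is non-decreasing, all $e_j$ are~$0$.
\qed
\end{proof}

\begin{proof}[of \cref{thm:main}, item~2]
We extend $w$ to a $[0,1]$-valued function on the chain induced by~$\sigma$.
It is~$1$ at~$\top$, and also wherever the step counter does not match the state in the way
described above. Where the counter matches, it is $w[x,r]$ at a growth state $[x,r]$, in
every mode. At a choice state $(x,t)$ of level~$j$, in mode $m\in M$, it is
\[
w_m(x,t)\ \eqdef\ \sum_{i=1}^{N_j}\alpha_m(x,t)(i)\,(1-\eta_j^{\,i})\,W(x\cdot t_{<i},\,t_i)\,.
\]
We check that $w$ does not increase in expectation. This is trivial where we set $w$ to~$1$.
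At a choice state, the expected next value of~$w$ is exactly $w_m(x,t)$, by~\eqref{eq:W} and
because a reset leads to a state with $w=0$.

Consider a growth state $[x,r]$, and apply $L_{x,r}$ to the $i$th summand of $w_m(x,\cdot)$.
If $i\le|r|$, then $W(x\cdot t_{<i},t_i)=W(x\cdot r_{<i},r_i)$ for all completions~$t$
of~$r$, and we obtain the $i$th summand in~\eqref{eq:w}.
If $i>|r|$, we obtain~$0$, by \cref{lem:zero} and \cref{lem:resample}(2).
Therefore
\begin{equation}\label{eq:growth}
L_{x,r}\Big(t\mapsto\max_{m\in M}w_m(x,t)\Big)\ =\ w[x,r]\,.
\end{equation}
However $\sigma$ updates its memory, the left-hand side bounds the expected next value
of~$w$.

So \cref{lem:least} applies. Since $s_0$ has the empty row, $w$ is~$0$ at~$s_0$ in the
initial mode. Thus $\probm_{s_0,\sigma}(\reach{\top})=0$.
\qed
\end{proof}

\begin{remark}\label{rem:two}
\Cref{thm:main} also holds with at most two actions per state.
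Replace the choice at $(x,t)$ by a scan through $1,\dots,N_j$, in which Max either keeps his
current candidate or replaces it by the scanned number. The candidate and the position of
the scan are stored in the state, and the final candidate is played.
The strategy $\sigma^*$ carries over.
The length of a scan depends only on the level, so the step number is still determined by
the state. A strategy that starts the scan in mode~$m$ selects the final candidate according
to some distribution $\alpha_m(x,t)$, and this is all that the proof above uses.
Inside a scan, let $w$ be the expected value of~$w$ at the next growth state or~$\top$.
\end{remark}

\section{Gambling Houses and Games}\label{sec:cons}

\subsection*{The Question of Dubins and Savage}

In the language of~\cite{DS65}, a \emph{gambling house} assigns to each state~$s$ a set
$\Gamma(s)$ of charges. It is \emph{leavable} if each $\Gamma(s)$ contains the Dirac measure
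at~$s$. A \emph{stationary family} selects one charge $\gamma(s)\in\Gamma(s)$ for each~$s$.
If the utility function is the indicator of a sink~$\top$, then the utility of a strategy is
its probability of reaching~$\top$.

\begin{corollary}\label{cor:house}
There is a leavable gambling house on a countable set, with finitely many charges at each
state and with a sink~$\top$ as its goal, such that from every state some strategy has
utility~$1$, while from one state every stationary family has utility~$0$.
\end{corollary}
\begin{proof}
Let $\Gamma(s)$ consist of the charges $p(s,a)$ of~$\mdp$ and the Dirac measure at~$s$.
The first claim is item~1 of \cref{thm:main}.
Given a stationary family~$\gamma$, take a memoryless strategy in~$\mdp$ that agrees
with~$\gamma$ wherever $\gamma(s)$ is one of the $p(s,a)$.
For this strategy, the function~$w$ from \cref{sec:lose} can be read as a function of the
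state alone. It satisfies $w(s)\ge\sca{\gamma(s)}{w}$ where the two agree, and trivially
also where $\gamma(s)$ is the Dirac measure at~$s$. Now apply \cref{lem:least} at~$s_0$.
\qed
\end{proof}

\subsection*{Uniformly Random Integers}

The MDP~$\mdp$ uses infinitely many different ultrafilters. They can all be generated from
one version of the uniform law on~$\N$.

\begin{corollary}\label{cor:uniform}
There are a translation-invariant charge~$\mu$ on~$\N$ that extends natural density, and a
function~$G$, such that every transition $p(s,a)$ of~$\mdp$ is the image of~$\mu$ under the
map $\xi\mapsto G(s,a,\xi)$.
\end{corollary}
\begin{proof}
List the growth states as $q_0,q_1,\ldots$, and let $\V_n$ be the ultrafilter used at~$q_n$.
Let $C$ be the countable set of finite sequences $c=(c_0,\dots,c_l)$ in which each $c_n$ is a
completion of the row of~$q_n$.
The sets $\{c\in C\mid c_n\text{ is defined and lies in }A\}$, for $n\in\N$ and $A\in\V_n$,
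have the finite intersection property. Let $\mathcal W$ be an ultrafilter that contains them.
It contains no finite set.
Fix a bijection $\nu:C\to\{1,2,\dots\}$, let $I_c$ be the set of integers in
$[\nu(c)!,(\nu(c)+1)!)$, and put
\[
\mu(B)\ \eqdef\ \lim_{c\to\mathcal W}\frac{|B\cap I_c|}{|I_c|}\qquad\text{for }B\subseteq\N\,.
\]
Since $\nu(c)$ tends to infinity along~$\mathcal W$, the charge~$\mu$ is translation-invariant
and extends natural density.
At the state~$q_n$, let $G$ select the completion~$c_n$ if $\xi\in I_c$ and $c_n$ is defined,
and an arbitrary completion otherwise.
The preimage of a set $A\in\V_n$ contains $I_c$ for $\mathcal W$-almost all~$c$, so it has
measure~$1$. Thus the image of~$\mu$ is~$\V_n$.
All other transitions are finitely supported with rational probabilities, and are obtained
from residue classes of~$\xi$.
\qed
\end{proof}

\subsection*{Two-Player Games}

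Let $\game$ be the game obtained from~$\mdp$ by giving the growth states to Min: at $[x,r]$
she chooses any completion of~$r$. This is an ordinary countable turn-based reachability
game. Its transition probabilities are finitely supported, Max's action sets are finite, and
Min's are countable.

\begin{corollary}\label{cor:game}
The game~$\game$ has the following properties.
\begin{enumerate}
\item From every state, $\sigma^*$ reaches~$\top$ almost surely against every Min strategy.
\item Min has a memoryless strategy with finitely additive mixed actions against which every
Max strategy with a step counter and finite memory reaches~$\top$ from~$s_0$ with
probability~$0$.
\item For every such Max strategy and every $\eps>0$, Min has a memoryless deterministic
strategy that makes this probability at most~$\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
For item~1, let $f[x,r]$ be the supremum, over all Min strategies, of the probability
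that $\sigma^*$ misses~$\top$. Inequality~\eqref{eq:step} still holds, and the rest of
\cref{sec:win} is unchanged.
For item~2, Min plays $\V_{x,r}$ at $[x,r]$, which yields~$\mdp$.

For item~3, take $w$ from \cref{sec:lose}. By~\eqref{eq:growth}, at each state $[x,r]$ of
level~$j$ Min can pick a completion~$t$ with
$\max_m w_m(x,t)\le w[x,r]+\eps2^{-j-1}$.
Increase $w$ by $\eps2^{-j}$ at the growth states of level~$j$, and by $\eps2^{-j-1}$ at the
choice states of level~$j$. The new function satisfies the hypothesis of \cref{lem:least} for
the resulting chain, and its value at~$s_0$ is~$\eps$.
\qed
\end{proof}

Items 1 and~3, with \cref{rem:two}, recover the lower bound of~\cite[Theorem~2]{KMST22}.
Item~2 is new. It would be false with countably additive mixed actions, because a memoryless
Min strategy of that kind leaves Max with an MDP to which Ornstein's theorem applies.

\subsection*{Bounded Horizons}

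Finally we locate the point at which the usual construction of memoryless strategies breaks
down. For an MDP, let $\val_0$ be the indicator function of~$\top$, and let
$\val_{n+1}(s)\eqdef\max_{a\in A(s)}\sca{p(s,a)}{\val_n}$ be the value for reaching~$\top$
within $n+1$ steps.
The classical discounting argument, which appears in~\cite{KMST24} in the form of leaks,
does not need countable additivity.

\begin{proposition}\label{prop:leak}
In every finitely additive MDP with finite action sets, for all $n\in\N$ and $\eps>0$, there
is a memoryless deterministic strategy~$\sigma$ with
$\probm_{s,\sigma}(\reach{\top})\ge\val_n(s)-\eps$ for all states~$s$.
\end{proposition}
\begin{proof}
Choose $\lambda\in(0,1)$ with $\lambda^n\ge1-\eps$. Define $\Phi$ on $[0,1]^S$ by
$\Phi v(\top)\eqdef1$ and $\Phi v(s)\eqdef\lambda\max_a\sca{p(s,a)}{v}$ for $s\ne\top$.
This is a monotone contraction, and its fixed point~$v$ satisfies
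$v\ge\Phi^n\val_0\ge\lambda^n\val_n$.
Let $\sigma$ play a maximizing action for~$v$ in each state, and define $\Phi_\sigma$
like~$\Phi$ but with these actions only. It is a monotone contraction with the same fixed
point. By \cref{lem:least}, the function $u(s)\eqdef\probm_{s,\sigma}(\reach{\top})$
satisfies $u\ge\Phi_\sigma u$. Hence $u\ge\lim_k\Phi_\sigma^ku=v$.
\qed
\end{proof}

With countably additive transitions, $\val_n$ converges to the value, so \cref{prop:leak}
gives $\eps$-optimal memoryless strategies from any given state.
In~$\mdp$, by contrast, \cref{prop:leak} and \cref{thm:main} imply $\val_n(s_0)=0$ for
all~$n$. Yet $\lim_n\val_n\ge\frac12$ at every choice state $(x,t)$. Indeed, the induction in
\cref{sec:win}, with every reset counted as a failure, shows that $\sigma^*$ reaches~$\top$
within twice the height of~$t$ steps with probability at least $1-\frac1{32}-\frac38$.
So \cref{prop:leak} fails as soon as the horizon may depend on the first transition.

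\section{Conclusion and Related Work}

Ornstein's theorem needs both of its hypotheses. Without countable additivity, a countable
MDP with finite action sets can require infinite memory for reachability, for
$\eps$-optimal as well as for optimal play.

The known counterexamples on uncountable spaces go back to Ornstein~\cite{Ornstein69}; see
also~\cite{DS75,BR88}. His argument takes a memoryless strategy and a sequence of states
from which it does badly, and finds a further state that offers a choice among just these
states. This needs a state for every such sequence, so it is not available in a countable
space. Positive results on memoryless strategies in general state spaces can be found
in~\cite{Sudderth69,Orkin74}, and an account of finitely additive dynamic programming
in~\cite{Sudderth16}. Games with finitely additive mixed actions were studied by Maitra and
Sudderth~\cite{MS98}. Flesch et al.~\cite{FPSV26} consider a different use of finite
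additivity, in the aggregation of rewards over time.

In countable games with finite action sets, optimal strategies can need memory because Min
may make small gifts that Max has to keep track of~\cite{KMST24,KMST22}. There are no gifts
in our example, since all states have value~$1$. What Max has to remember is which part of
the current state was already there one round earlier.

The dependence of the ultrafilters on the context is what makes \cref{prop:ultra} work: it
ensures that each filter has to absorb only one new set. For binary trees, a single charge
satisfying the analogue of~\eqref{eq:fix} in all contexts would be an idempotent mean on the
free binary system, and Moore~\cite{Moore19} proved that none exists.
Some use of the axiom of choice cannot be avoided, because ZF with dependent choice does not
prove that there is a charge on~$\N$ that is not countably additive~\cite{PS77}.

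\Cref{cor:uniform} provides one charge on~$\N$ that drives a counterexample. We do not know
whether every charge that is not countably additive does so. A first test case is that of
MDPs whose transitions are distributions or images of one selective ultrafilter.

\end{document}
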